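\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\begin{document}
\begin{frontmatter}

\title{Small-Time Local Controllability of Aerial Manipulators with One or Two Variable-Speed Rotors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how many actuators an aerial manipulator needs for Small-Time Local Controllability (STLC) at hover. The model includes vehicle position and rotor inertia. Unused rotors keep their positive hover speeds, and unused joints are locked. For a symmetric multirotor with a centrally mounted planar arm, the shoulder joint and two suitable rotors give STLC at every hover, with no singular posture. No smaller actuator set containing the shoulder does so. If the whole arm is driven, any single rotor suffices wherever an explicit rank condition holds. For two links the condition holds at almost every posture, whereas one rotor is not enough when the arm is stretched horizontally. The three-input result extends, under a nondegeneracy condition, to arbitrary spatial arms. The proofs use second-order conditions and the return method.
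\end{abstract}

\begin{keyword}
Controllability; Geometric Mechanics; Return Method; Aerial Manipulation; UAVs.
\end{keyword}

\end{frontmatter}

\section{Introduction}
A multirotor that carries an arm can influence its attitude in two ways: by changing rotor speeds and by moving the arm. The second effect is usually treated as a disturbance. When some rotors can no longer change speed, it matters whether the arm can take over their role.

\cite{WBB} studied a vehicle with $2n$ rotors and a planar two-link arm. They applied the condition of \cite{Sussmann} to the reduced equations of motion (EOM) and concluded that the system is Small-Time Locally Controllable (STLC) at hover, except at one singular posture. Their theorem uses all $2n+2$ actuators, and their state omits the position. Differential flatness gives another route to controllability. It was established for protocentric arms by \cite{Yuksel}, and for general arms by \cite{Welde} and \cite{WHB}; see \cite{Tariq} for a recent normal form. The results for general arms neglect the spin momentum of the rotors, and they use the thrust, three moments and every joint torque. They therefore need at least four variable-speed rotors. For multirotors without an arm, actuator failures have been analyzed through linear models (\cite{Du}) and through STLC of the attitude dynamics (\cite{Saied}).

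We show that far fewer actuators are needed. Throughout, position is part of the state, rotor inertia is positive, and all rotors spin at the hover considered. For the symmetric planar class of \cite{WBB}, with any number of links, we prove three statements. First, the shoulder and two suitable rotors give STLC at every hover. So does every larger actuator set, which removes the excluded posture from the earlier theorem. Second, if the arm satisfies a rank condition, then the arm and any one rotor give STLC. Third, these counts are sharp: the arm alone never suffices, the shoulder and one rotor never suffice, and a horizontally stretched two-link arm needs two rotors. The first statement also has a version for arbitrary spatial arms. With at most two variable-speed rotors, the linearization of a planar system at hover is uncontrollable, so neither the linear test nor feedback linearization at hover can give these results.

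The tools are established ones. We use the Legendre and Goh conditions and the index method as presented by \cite{AS}, and the return method of \cite{Coron}. The arm motions used for the return method are analogous to the reactionless motions of \cite{Nenchev}. The negative results are quadratic drifts of the kind studied by \cite{BM} and \cite{Gherdaoui}.

\textbf{Paper Outline.} Section \ref{sec:sys} specifies the robots, and Section \ref{sec:prel} collects the controllability tools. Section \ref{sec:dyn} gives the momentum form of the EOM. Section \ref{sec:main} contains the three theorems and their proofs. Section \ref{sec:conc} summarizes what is settled and what is not.

\section{Systems Description}\label{sec:sys}
Let $e_1,e_2,e_3$ be the standard basis. A numerical subscript on a vector denotes a component unless it labels a rotor or a joint.

\textbf{Definition:} An \textbf{Aerial Manipulator (AM)} consists of a rigid base and the following parts.
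\begin{itemize}
\item There are $2n\ge4$ identical axisymmetric rotors with axial inertia $J>0$. Their axes are parallel to $e_3$ in the body frame and pass through equally spaced points $r_i$ of a horizontal circle of radius $r_0$ about the body origin. The spin directions $s_i=\pm1$ alternate.
\item Rotor $i$ turns at speed $\Omega_i>0$ relative to the base. It produces the thrust $f_i=c_T\Omega_i^2$ and the drag moment $\kappa_if_ie_3$, where $\kappa_i=-s_ic_Q/c_T$ and $c_T,c_Q>0$.
\item An arm of rigid links, with revolute joint angles $\eta=(\eta_1,\dots,\eta_k)$, is mounted anywhere on the base.
\end{itemize}

\textbf{Definition:} An AM is \textbf{planar} if the following hold.
\begin{itemize}
\item The body origin is the center of mass of the base with its rotors. The axis of joint 1, the \emph{shoulder}, passes through it.
\item All joint axes are parallel to $e_2$, and all link centers of mass lie in the plane $e_2^\perp$.
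\item The direction $e_2$ is a principal direction of inertia of the base and of each link.
\end{itemize}
With two cylindrical links this is the class of \cite{WBB}, with the symmetry of the base made explicit.

An \textbf{active set} $\mathcal A$ is a set of rotors and joints. Rotors outside $\mathcal A$ keep their hover speeds, and joints outside $\mathcal A$ are locked. Their coordinates are constant and are removed from the state. We write $\Sigma_{\mathcal A}$ for the resulting system.

\section{Preliminaries}\label{sec:prel}

\subsection{Local Controllability}
Consider a smooth control-affine system with an equilibrium $q^*$ for the input $u=0$.

\textbf{Definition:} The system is \textbf{STLC} at $q^*$ if, for every $T>0$ and every neighborhood $V$ of $q^*$, the states reachable from $q^*$ in time at most $T$ without leaving $V$ contain a neighborhood of $q^*$.

Our negative results allow arbitrary integrable inputs. Our positive results give a stronger property. For smooth $u$ with compact support in $(0,T)$, let $F(u)$ be the state reached from $q^*$ at time $T$. Call $u$ a \emph{loop} if $F(u)=q^*$, and a \emph{regular loop} if in addition $DF(u)$ is onto.

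\textbf{Definition:} The system is \textbf{regularly STLC} at $q^*$ if for all $T,\varepsilon>0$ there is a regular loop on $[0,T]$ with $\sup|u|<\varepsilon$.

In that case the implicit function theorem shows that \emph{any two} states close enough to $q^*$ are joined in time $T$ by a smooth input with $\sup|u|<\varepsilon$. In particular, the system is STLC under any input bounds that have $0$ in their interior.

\subsection{A Second-Order Test}
The \emph{index} of a quadratic form is the supremum of the dimensions of subspaces on which it is negative definite. We use the following result from \cite{AS}, Chapter 20. If $Q:\mathbb R^d\to\mathbb R^r$ is quadratic and $\nu\cdot Q$ has index at least $r$ for every $\nu\ne0$, then $Q$ has a zero at which $DQ$ is onto. We need the following standard consequence.

\begin{lem}\label{lem:index}
Suppose that, for every $T>0$ and every $\nu\ne0$ annihilating the image of $DF(0)$, the form $\nu\cdot D^2F(0)(u,u)$ has infinite index. Then the system is regularly STLC.
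\end{lem}
\begin{pf}
Let $r$ be the corank of $DF(0)$. If $r=0$, the zero loop is regular. Otherwise, the indices remain infinite on $\ker DF(0)$, which has finite codimension. By compactness of the set of unit annihilators, they are all at least $r$ on one finite-dimensional subspace $K\subset\ker DF(0)$. Let $U$ be a complement of $\ker DF(0)$. By the cited result, the map
\[
(u',u)\mapsto DF(0)u'+\tfrac12D^2F(0)(u,u)
\]
on $U\times K$ has a zero at which its derivative is onto. This map is the local $C^1$ limit of $\varepsilon^{-2}(F(\varepsilon^2u'+\varepsilon u)-q^*)$ as $\varepsilon\to0$. Such zeros persist under $C^1$ perturbation, which gives arbitrarily small regular loops. $\blacksquare$
\end{pf}

\section{System Dynamics}\label{sec:dyn}

\subsection{Momentum Equations}
Let $m$ be the total mass. Let $x$ and $c(\eta)$ be the overall center of mass in the inertial and body frames, $R$ the attitude, and $\omega$ the body angular velocity. Differentiating the kinetic energy with respect to $\omega$ gives the body angular momentum about the center of mass,
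\begin{equation}\label{eq:mu}
\mu=I(\eta)\omega+A(\eta)\dot\eta+he_3,\qquad h=J\textstyle\sum_is_i\Omega_i .
\end{equation}
Here $I$ is the positive definite locked inertia, and $I^{-1}A$ is the mechanical connection. The entries of $c$, $I$ and $A$ are trigonometric polynomials in $\eta$. With the inertial momenta $P$ and $L=R\mu$, the EOM are
\begin{equation}\label{eq:eom}
\begin{aligned}
m\dot x&=P, & \dot P&=fRe_3-mge_3,\\
\dot R&=RS(\omega), & \dot L&=R\tau,
\end{aligned}
\end{equation}
where $S(\omega)v=\omega\times v$, $f=\sum_if_i$, and
\[
\tau=\textstyle\sum_if_i\big((r_i-c(\eta))\times e_3+\kappa_ie_3\big).
\]
The angular velocity is recovered from \eqref{eq:mu}.

The state of $\Sigma_{\mathcal A}$ is $(x,P,R,L)$ together with the active $\eta_l$, $\dot\eta_l$ and $f_i$. As in \cite{WBB}, the physical inputs are the joint torques and the rates $\dot\Omega_i$. Since the mass matrix is positive definite and $\Omega_i>0$, a smooth invertible feedback converts them to the inputs $u=(\ddot\eta_l,\dot f_i)$, which we use from now on. Small $u$ near a hover corresponds to small $\dot\Omega_i$ and to torques near their trim values.

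\subsection{Planar Arms}
For a planar AM we have $c_2=0$, the matrix $I$ preserves $\mathbb Re_2$ and $e_2^\perp$, and
\begin{equation}\label{eq:planar}
A(\eta)\dot\eta=(\alpha(\eta)\cdot\dot\eta)\,e_2
\end{equation}
for a vector $\alpha(\eta)\in\mathbb R^k$. Let $K$ be the moment of inertia of the arm about the shoulder axis, and let $m_a<m$ be the mass of the arm. The Cauchy--Schwarz inequality gives $m^2|c|^2\le m_aK$. Hence, at every posture,
\begin{equation}\label{eq:shoulder}
\alpha_1(\eta)=K-m|c|^2\ge(1-m_a/m)K>0 .
\end{equation}

\section{Nonlinear Controllability Assessment}\label{sec:main}

\subsection{Equilibrium Condition}
A \emph{hover} $q^*$ is a state with $Re_3=e_3$, $P=\omega=0$, $\dot\eta=0$, $f=mg$, $\tau=0$ and all $f_i^*>0$. By symmetry we take $x=0$ and $R=\mathrm{Id}$. Nearby, write $R=\exp S(\theta)$, $\zeta=\eta-\eta^*$, $w_i=f_i-f_i^*$ and $\bar w=\sum_iw_i$. Coefficients without an argument are evaluated at the hover unless stated otherwise, and primes denote derivatives in $\eta$. Define
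\[
b_i=(r_i-c(\eta^*))\times e_3+\kappa_ie_3,\qquad a_l=I^{-1}A_l,
\]
where $A_l$ is column $l$ of $A$. Thus $b_i$ is the moment of rotor $i$ per unit thrust, and $-a_l$ is the recoil of the base per unit motion of joint $l$. Since $\sum_if_i^*b_i=0$,
\begin{align*}
\tau&=\textstyle\sum_iw_ib_i+f\,e_3\times(c(\eta)-c(\eta^*)),\\
h&=h^*+\textstyle\sum_i(j_iw_i+\beta_iw_i^2)+O(|w|^3),
\end{align*}
with $j_i=s_iJ\Omega_i^*/(2f_i^*)$ and $\beta_i=-j_i/(4f_i^*)$. Note that $\beta_i$ is nonzero and has the sign of $\kappa_i$. With $\tilde L=L-h^*e_3$, the linearized rotational equations are
\begin{equation}\label{eq:lin}
\begin{aligned}
&\dot{\tilde L}=\textstyle\sum_iw_ib_i+mg\,e_3\times c'\zeta,\\
&I\dot\theta+A\dot\zeta+\textstyle\sum_ij_iw_ie_3+h^*\theta\times e_3=\tilde L .
\end{aligned}
\end{equation}

Suppose a planar AM has at most two active rotors $i,i'$. Choose $\lambda\ne0$ orthogonal to $e_2$ and to $b_i-b_{i'}$. Then the linearization conserves $\lambda\cdot\tilde L-(\lambda\cdot b_i)P_3$, so it is not controllable.

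\begin{lem}\label{lem:mono}
If $\Sigma_{\mathcal A}$ is regularly STLC at a hover and $\mathcal A\subset\mathcal A'$, then so is $\Sigma_{\mathcal A'}$.
\end{lem}
\begin{pf}
Use the same loop with the added inputs set to zero. The added states are integrator chains driven by the added inputs alone. Hence $DF$ is block triangular, and both diagonal blocks are onto. $\blacksquare$
\end{pf}

\subsection{Multipliers}
Let $p(t)\in\mathbb R^3$ be affine and $\lambda(t)\in\mathbb R^3$ smooth. By \eqref{eq:eom}, every trajectory satisfies
\begin{equation}\label{eq:id}
\big[p\cdot P-m\dot p\cdot x+\lambda\cdot L\big]_0^T=\int_0^T\Lambda\,dt,
\end{equation}
where
\[
\Lambda=p\cdot(fRe_3-mge_3)+\lambda\cdot R\tau+\dot\lambda\cdot R\mu .
\]
Through \eqref{eq:mu}, we regard $\Lambda$ as a function of $t$, $z=(\theta,\zeta,w)$ and $(\dot\theta,\dot\zeta)$. It is affine in $(\dot\theta,\dot\zeta)$. Since $\omega=\dot\theta-\frac12\theta\times\dot\theta+\cdots$, its quadratic part at the hover is
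\begin{equation}\label{eq:L2}
\begin{aligned}
\Lambda_2={}&p\cdot\big[\bar w\,\theta\times e_3+\tfrac{mg}2\,\theta\times(\theta\times e_3)\big]\\
&+\lambda\cdot\big[\theta\times(\textstyle\sum_iw_ib_i+mg\,e_3\times c'\zeta)\big]\\
&+\lambda\cdot\big[e_3\times(\bar w\,c'\zeta+\tfrac{mg}2c''(\zeta,\zeta))\big]\\
&+\dot\lambda_3\textstyle\sum_i\beta_iw_i^2+\dot\lambda\cdot B,
\end{aligned}
\end{equation}
where
\begin{align*}
B={}&\theta\times(I\dot\theta+A\dot\zeta+\textstyle\sum_ij_iw_ie_3)+\tfrac{h^*}2\theta\times(\theta\times e_3)\\
&-\tfrac12I(\theta\times\dot\theta)+(I'\zeta)\dot\theta+(A'\zeta)\dot\zeta .
\end{align*}

Call a trajectory \emph{level} if $R\equiv\mathrm{Id}$ and $w\equiv0$ along it. The hover itself is level.

\begin{lem}\label{lem:mult}
Let $u$ be a level loop, and let $\nu\ne0$ annihilate the image of $DF(u)$. Then there is a nonzero pair $(p,\lambda)$, with $p$ affine, for which the loop is a stationary point of $\int\Lambda\,dt$ under all compactly supported variations of $z$. If $u=0$, then for every input $v$,
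\[
\tfrac12\nu\cdot D^2F(0)(v,v)=Q(v):=\int_0^T\Lambda_2\,dt,
\]
where $\Lambda_2$ is evaluated on the solution of \eqref{eq:lin} driven by $v$.
\end{lem}
\begin{pf}
Solve the adjoint equation along the loop with terminal value $\nu$. Let $p$ and $\lambda$ be the components dual to $P$ and $L$. The adjoint equation shows that the component dual to $x$ is constant and equals $-m\dot p$, and that the component dual to $\theta$ is $-I(\eta)\dot\lambda$. The components dual to $\dot\zeta$ and $w$ vanish, because $\nu$ annihilates the image.

Take any smooth variation $\delta z$ that vanishes near $t=0$. Define $\delta x,\delta P,\delta L$ by linearizing their equations in \eqref{eq:eom}, with zero initial values. Only the linearized attitude equation can then fail, and its defect is $I(\eta)^{-1}(\delta(R\mu)-\delta L)$. Therefore
\[
\nu\cdot\delta q(T)=-\int_0^T\dot\lambda\cdot(\delta(R\mu)-\delta L)\,dt .
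\]
Differentiating $p\cdot\delta P-m\dot p\cdot\delta x+\lambda\cdot\delta L$ in time shows that its value at $T$ is the same expression plus $\int\delta\Lambda\,dt$. Let $\nu'$ be the part of $\nu$ dual to $(z,\dot\zeta)$. Subtracting gives
\begin{equation}\label{eq:first}
\int_0^T\delta\Lambda\,dt+\nu'\cdot(\delta z,\delta\dot\zeta)(T)=0 .
\end{equation}
This proves stationarity. If $p=\lambda=0$, then \eqref{eq:first} gives $\nu'=0$ and hence $\nu=0$, so the pair is nonzero.

By \eqref{eq:id}, $\nu\cdot F$ equals $\int\Lambda\,dt+\nu'\cdot(z,\dot\zeta)(T)$ up to a constant. For the input $\varepsilon v$, expand $z=\varepsilon z^{(1)}+\varepsilon^2z^{(2)}+\cdots$. The terms linear in $z^{(2)}$ cancel by \eqref{eq:first}. The coefficient of $\varepsilon^2$ is thus $Q(v)$. $\blacksquare$
\end{pf}

Along a level loop $\dot\mu=\tau$. Stationarity in $\theta$ and in each active $w_i$ therefore reads
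\begin{align}
&\tfrac{d}{dt}\big(I(\eta)\dot\lambda-\mu\times\lambda\big)=mg\,e_3\times p,\label{eq:M1}\\
&p_3+\lambda\cdot\big(b_i+e_3\times(c(\eta)-c(\eta^*))\big)+j_i\dot\lambda_3=0.\label{eq:M2}
\end{align}
At the hover, $\mu=h^*e_3$, and stationarity in each active $\zeta_l$ reads
\begin{equation}\label{eq:M3}
mg\,\lambda\cdot(e_3\times\partial_lc)=\ddot\lambda\cdot A_l .
\end{equation}

\subsection{Two Rotors and One Joint}

\begin{thm}\label{thm:two}
Consider any AM at any hover. Suppose that $\mathcal A$ contains a joint $l$ and two counter-rotating rotors $i,i'$ with
\begin{equation}\label{eq:cond}
\det(a_l,b_i,b_{i'})\ne0,\qquad a_l\cdot(b_i-b_{i'})\ne0 .
\end{equation}
Then $\Sigma_{\mathcal A}$ is regularly STLC.
\end{thm}
\begin{pf}
By Lemma \ref{lem:mono}, we may assume that only these three actuators are active. Write $a=a_l$ and $\zeta=\zeta_l$. By Lemmas \ref{lem:index} and \ref{lem:mult}, it suffices to show that a pair $(p,\lambda)$ satisfying \eqref{eq:M1}--\eqref{eq:M3} at the hover must vanish if $Q$ has finite index.

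We test $Q$ on inputs $v_{N,\varphi}$ that depend linearly on $\varphi\in C_c^\infty(0,T)$. Suppose that $Q(v_{N,\varphi})\to\int G\varphi^2dt$ as $N\to\infty$, with $G$ continuous. Then $G\ge0$. Otherwise, take any finite-dimensional space of functions $\varphi$ supported where $G<0$. The form $\varphi\mapsto Q(v_{N,\varphi})$ is negative definite on it for large $N$, so $Q$ has infinite index.

\emph{Step 1: Legendre condition.} Take $w_i=\varphi\cos Nt$ and $w_{i'}=\zeta=0$. By \eqref{eq:lin}, $\theta=O(N^{-1})$ and $\dot\theta=O(1)$. Only the term in $w_i^2$ survives in \eqref{eq:L2}, so $G=\beta_i\dot\lambda_3/2$. The same holds for $i'$. Since $\beta_i$ and $\beta_{i'}$ have opposite signs, $\dot\lambda_3\equiv0$.

\emph{Step 2: Goh condition.} Take $w_{i'}=0$ and $w_i=\dot W$, with
\[
W=N^{-1/2}\varphi\sin Nt,\qquad\zeta=\pm N^{-1/2}\varphi\cos Nt .
\]
Put $\theta=-a\zeta-j_iWI^{-1}e_3+\rho$. By \eqref{eq:lin}, $I\dot\rho+h^*\rho\times e_3$ is $O(N^{-1/2})$ and has a primitive that is $O(N^{-3/2})$. Hence $\rho=O(N^{-3/2})$ and $\dot\rho=O(N^{-1/2})$. By Step 1, each term of $\Lambda_2$ contains at most one of the factors $\dot\theta,\dot\zeta,w_i$. Consequently
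\[
\Lambda_2=C_1\zeta\dot W+C_2W\dot\zeta+C_3\zeta\dot\zeta+C_4W\dot W+O(N^{-1}),
\]
where $C_1,\dots,C_4$ are linear in $(p,\lambda,\dot\lambda)$ with constant coefficients. Averaging gives $G=\pm(C_1-C_2)/2$. Both signs are allowed, so $C_1=C_2$. Reading the coefficients off \eqref{eq:L2}, this says that
\begin{equation}\label{eq:goh}
p\cdot(a\times e_3)+\lambda\cdot(a\times b_i-e_3\times\partial_lc)=\dot\lambda\cdot\gamma_i
\end{equation}
for a constant vector $\gamma_i$, whose value is not needed. The same holds for $i'$.

\emph{Step 3: No multiplier remains.} Collect $\ddot p=0$, \eqref{eq:M1}--\eqref{eq:M3}, $\dot\lambda_3=0$ and \eqref{eq:goh} for both rotors. These equations are linear with constant coefficients. Their solution space is finite-dimensional and invariant under $d/dt$. If it is nonzero, its complexification contains a nonzero solution $e^{\xi t}(p^0,\lambda^0)$.

Suppose $\xi\ne0$. Then $p^0=0$ and $\lambda^0_3=0$, and \eqref{eq:M2} gives $\lambda^0\cdot b_i=\lambda^0\cdot b_{i'}=0$. By \eqref{eq:cond}, $b_i$ and $b_{i'}$ are independent. So $\lambda^0$ is a complex multiple of a real vector, and we may take it real. Now \eqref{eq:M1} reads $\xi I\lambda^0=h^*e_3\times\lambda^0$. Its scalar product with $\lambda^0$ gives $\lambda^0=0$.

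Suppose $\xi=0$. Then \eqref{eq:M1} gives $p^0\parallel e_3$, and \eqref{eq:M3} gives $\lambda^0\cdot(e_3\times\partial_lc)=0$. By \eqref{eq:goh}, $\lambda^0$ is orthogonal to $a\times b_i$ and $a\times b_{i'}$. These vectors span $a^\perp$, so $\lambda^0\parallel a$. By \eqref{eq:M2}, $\lambda^0\cdot(b_i-b_{i'})=0$. The second condition in \eqref{eq:cond} forces $\lambda^0=0$, and then $p^0=0$ by \eqref{eq:M2}.

Both cases are contradictory, so $(p,\lambda)=0$. $\blacksquare$
\end{pf}

\begin{cor}\label{cor:all}
(a) Let the AM be planar. Let $i,i'$ be counter-rotating rotors with $(r_i+r_{i'})\cdot e_2\ne0$; such a pair always exists. At every hover, every active set containing these rotors and the shoulder gives a regularly STLC system.

(b) Let the AM be a quadrotor with $c_Q/c_T\le r_0/2$, carrying an arbitrary arm. At every hover and for every joint with $A_l\ne0$, some two adjacent rotors satisfy \eqref{eq:cond}.
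\end{cor}
\begin{pf}
(a) By \eqref{eq:planar} and \eqref{eq:shoulder}, $a_1$ is a nonzero multiple of $e_2$. Since $c_2=0$ and $\kappa_{i'}=-\kappa_i$,
\begin{align*}
\det(e_2,b_i,b_{i'})&=\kappa_i\,(r_i+r_{i'})\cdot e_2\ne0,\\
e_2\cdot(b_i-b_{i'})&=(r_{i'}-r_i)\cdot e_1 .
\end{align*}
Two distinct points of the circle with equal first coordinates have opposite second coordinates. So the second quantity is also nonzero. At most two of the $2n$ adjacent pairs have $(r_i+r_{i'})\cdot e_2=0$, so a suitable pair exists.

(b) Place rotors $1,\dots,4$ at $(d,d)$, $(d,-d)$, $(-d,-d)$, $(-d,d)$, where $2d^2=r_0^2$. Write $\kappa=\kappa_1$ and $a=a_l\ne0$. The four vectors $(1,b_i)$ are independent, and $\sum_if_i^*b_i=0$ with all $f_i^*>0$. Hence the differences of the $b_i$ span $\mathbb R^3$, and any three of the $b_i$ are independent.

Suppose that each side of the square violates one of the conditions in \eqref{eq:cond}. If three sides violated the first, $a$ would be parallel to two different $b_i$. If three violated the second, $a$ would be orthogonal to all differences. So two sides violate the second condition, and the other two violate the first. After quarter turns of the frame, the former are $\{23,41\}$ or $\{34,41\}$.

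In the first case, $a$ is orthogonal to $b_2-b_3=(0,-2d,-2\kappa)$ and $b_4-b_1=(0,2d,-2\kappa)$. Thus $a\parallel e_1$. But $\det(e_1,b_1,b_2)=2\kappa(d-c_1)$, and $|c_1|<d$ at a hover. So side $12$ satisfies the first condition, a contradiction.

In the second case $a\parallel b_2=(-d-c_2,\,c_1-d,\,-\kappa)$, and $a$ is orthogonal to $b_1+b_3-2b_4=(-2d,-2d,4\kappa)$. This gives $2\kappa^2=d(2d-c_1+c_2)$. Moment balance gives $f_2^*+f_4^*=mg/2$ and $c_1-c_2=2d(f_2^*-f_4^*)/(mg)<d$. Hence $2\kappa^2>d^2$, that is, $|\kappa|>r_0/2$, which is again a contradiction. $\blacksquare$
\end{pf}

Taking all actuators in part (a) gives the STLC theorem of \cite{WBB}, with position included and no posture excluded.

\subsection{One Rotor}
With a single rotor, Step 1 above no longer forces $\dot\lambda_3=0$. We linearize instead along arm motions that leave the base level.

\begin{thm}\label{thm:one}
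Consider a planar AM at a hover. Suppose that $\mathcal A$ contains the shoulder and at least one rotor. Suppose also that $\alpha(\eta^*)$ and $\nabla c_1(\eta^*)$, restricted to the active joints, are linearly independent. Then $\Sigma_{\mathcal A}$ is regularly STLC.
\end{thm}
\begin{pf}
By Lemma \ref{lem:mono}, assume that exactly one rotor is active, and drop its index. Let $\eta$ denote the active angles only. In this proof $I$ and $\alpha$ are evaluated along the motion. Put
\[
H=\alpha(\eta)\cdot\dot\eta,\qquad\chi=c_1(\eta)-c_1(\eta^*).
\]

\emph{Step 1: Level motions.} If $R\equiv\mathrm{Id}$ and $w\equiv0$, then $\mu=He_2+h^*e_3$ and $\tau=mg\chi e_2$. The EOM then hold with $x\equiv0$ exactly when
\begin{equation}\label{eq:level}
\dot H=mg\chi .
\end{equation}
Complete $y_1=\alpha(\eta^*)\cdot\zeta$ and $y_2=\nabla c_1(\eta^*)\cdot\zeta$ to linear coordinates $y$. Solving \eqref{eq:level} for $\ddot y_1$ gives a control system with state $(\eta,\dot\eta)$ and inputs $\ddot y_2,\ddot y_3,\dots$. We call it the \emph{level system}. Its linearization at rest consists of $\ddot y_1=mgy_2$ and double integrators, so it is controllable. This has two consequences.

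First, in any given time, small smooth compactly supported inputs steer rest to any nearby state and back. Second, on a fixed interval, every sufficiently small loop of the level system is regular for that system, by continuity of the controllability Gramian. Each small loop of the level system gives a small level loop of $\Sigma_{\mathcal A}$.

\emph{Step 2: The pitch multiplier vanishes.} Take such a regular loop, and let $(p,\lambda)$ be as in Lemma \ref{lem:mult}. Stationarity in $\zeta$ says that
\[
\int_0^T\lambda_2\,\delta(\dot H-mg\chi)\,dt=0
\]
for every compactly supported $\delta\zeta$. Add any smooth compactly supported forcing to the linearized level system. By regularity, the inputs can still bring the variation back to zero at time $T$. So $\delta(\dot H-mg\chi)$ is an arbitrary test function, and $\lambda_2\equiv0$.

Thus $\lambda\in e_2^\perp$. The second component of \eqref{eq:M1} gives $mgp_1=-h^*\dot\lambda_1$. The other components and \eqref{eq:M2} give
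\begin{align}
&\tfrac d{dt}\big(I\dot\lambda-H\,e_2\times\lambda\big)=-mgp_2e_1,\quad\ddot p_2=\ddot p_3=0,\label{eq:lat}\\
&p_3+b\cdot\lambda+j\dot\lambda_3=0.\label{eq:con}
\end{align}
Along any level motion, \eqref{eq:lat} is a linear ODE for $(p_2,p_3,\lambda)$ with an eight-dimensional solution space. It remains to find arbitrarily small loops along which no nonzero solution satisfies \eqref{eq:con}.

\emph{Step 3: Each solution is excluded by some loop.} Let $E$ be the space of solutions of \eqref{eq:lat} at rest. Its elements are polynomials. Extend each loop to all $t\in\mathbb R$ by rest. Say that $Y\in E$ \emph{survives} a loop if the solution of \eqref{eq:lat} that equals $Y$ before the loop satisfies \eqref{eq:con} for all $t$. Let $E_\varepsilon$ be the subspace of those $Y$ that survive every loop of the level system whose input is supported in $(0,\varepsilon)$ and has sup norm below $\varepsilon$.

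The spaces $E_\varepsilon$ increase as $\varepsilon$ decreases. So they equal a fixed space $E_0$ for all $\varepsilon\le\varepsilon_0$. If $Y\in E_{\varepsilon_0}$ and $0<t_0<\varepsilon_0/2$, then $Y(\cdot+t_0)\in E_{\varepsilon_0/2}$. Hence $E_0$ is invariant under differentiation. We claim that $E_0=\{0\}$.

If not, $E_0$ contains a nonzero constant $(p_2,p_3,\lambda^0)$. It has $p_2=0$ and $p_3=-b\cdot\lambda^0$, so $\lambda^0\ne0$. Along every loop in the definition of $E_{\varepsilon_0}$, the solution starting at $\lambda^0$ satisfies
\begin{equation}\label{eq:surv}
I\dot\lambda=H\,e_2\times\lambda,\qquad b\cdot(\lambda-\lambda^0)+j\dot\lambda_3=0 .
\end{equation}
By Step 1, any sufficiently small input supported in $(0,\varepsilon_0/2)$ can be completed to such a loop. The states at time $\varepsilon_0/2$ then fill a neighborhood of $(\eta^*,0)$.

Put $v=I(\eta^*)^{-1}(e_2\times\lambda^0)$, a nonzero vector in $e_2^\perp$. Linearize \eqref{eq:surv} with respect to the input. The first equation gives $\delta\lambda=y_1v$, and the second gives
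\[
(b\cdot v)\,y_1+jv_3\,\dot y_1=0 .
\]
The values of $y_1$ and $\dot y_1$ at time $\varepsilon_0/2$ are arbitrary. Hence $v_3=0$ and $b\cdot v=0$. Therefore $v\parallel e_1$ and $b\cdot e_1=0$. This already proves the claim for a rotor outside the plane of the arm.

If $b\cdot e_1=0$, the second equation in \eqref{eq:surv} becomes $\kappa(\lambda_3-\lambda_3^0)+j\dot\lambda_3=0$. So $\lambda_3\equiv\lambda^0_3$, and $\lambda_3^0=I_{11}(\eta^*)v_1\ne0$. The first equation becomes
\[
I_{11}\dot\lambda_1=H\lambda_3^0,\qquad I_{13}\dot\lambda_1=-H\lambda_1 .
\]
Wherever $H\ne0$, these give $\lambda_1=-\lambda_3^0I_{13}/I_{11}$. Differentiating gives $\frac d{dt}(I_{13}/I_{11})=-H/I_{11}$. The loops pass through every state near $(\eta^*,0)$, so
\[
\nabla(I_{13}/I_{11})=-\alpha/I_{11}
\]
near $\eta^*$. By analyticity this identity holds on the whole torus of active angles. Integrate it over a full turn of $\eta_1$. The left side gives zero, while the right side is negative by \eqref{eq:shoulder}. This contradiction proves the claim. Thus $E_\varepsilon=\{0\}$ for every $\varepsilon>0$.

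\emph{Step 4: Concatenation.} Split $[0,T]$ into eight equal intervals, and choose one small loop in each, in order. After each choice, consider the space of initial data for \eqref{eq:lat} for which \eqref{eq:con} has held so far. If this space is nonzero, pick a nonzero element. Its value at the start of the next interval defines, after a time shift, a nonzero $Y\in E$.

By Step 3, there is an arbitrarily small loop supported inside the next interval that $Y$ does not survive. The violation of \eqref{eq:con} occurs within that interval, because solutions are polynomial before and after the loop. The dimension of the space therefore drops. After at most eight steps it is zero.

The concatenated loop can be taken small enough for Step 2 to apply. Along it, every pair $(p,\lambda)$ vanishes. By Lemma \ref{lem:mult}, it is a regular loop of $\Sigma_{\mathcal A}$. $\blacksquare$
\end{pf}

The rank condition is explicit for two uniform links with masses $m_1,m_2$, lengths $d_1,d_2$ and transverse central inertias $I_1,I_2$. Measure the link angles $\phi_1=\eta_1$ and $\phi_2=\eta_1+\eta_2$ from $e_1$ toward $-e_3$. Set $M_1=(m_1/2+m_2)d_1$, $M_2=m_2d_2/2$, and
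\begin{align*}
G_{11}&=I_1+(m_1/4+m_2)d_1^2-M_1^2/m,\\
G_{22}&=I_2+m_2d_2^2/4-M_2^2/m,\\
G_{12}&=M_2d_1-M_1M_2/m .
\end{align*}
Then $mc_1=M_1\cos\phi_1+M_2\cos\phi_2$, and
\[
H=(G_{11}+G_{12}\cos\eta_2)\dot\phi_1+(G_{22}+G_{12}\cos\eta_2)\dot\phi_2 .
\]
The rank condition is therefore $\Delta\ne0$, where
\begin{equation}\label{eq:Delta}
\begin{aligned}
\Delta={}&M_1(G_{22}+G_{12}\cos\eta_2)\sin\phi_1\\
&-M_2(G_{11}+G_{12}\cos\eta_2)\sin\phi_2 .
\end{aligned}
\end{equation}
At $\eta=(0,\pi/2)$ we have $\Delta=-M_2G_{11}$, and $G_{11}>0$ by the Cauchy--Schwarz inequality. So the zero set of the analytic function $\Delta$ has measure zero.

At the straight hanging posture $\eta=(\pi/2,0)$, the terms in $1/m$ cancel. If $I_1\le m_1d_1^2/4$, as for any cylinder no wider than it is long, then $\Delta\ge M_2m_1d_1d_2/4>0$. One rotor therefore suffices at this kinematically singular posture.

\subsection{Lower Bounds}

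\begin{thm}\label{thm:neg}
At a hover, $\Sigma_{\mathcal A}$ is not STLC in any of the following cases.
\begin{enumerate}
\item No rotor is active.
\item The AM is planar, exactly one rotor and one joint $l$ are active, and $\alpha_l(\eta^*)\ne0$.
\item The AM is planar, exactly one rotor is active, and $c_1$, as a function of the active angles, has a nondegenerate local extremum at $\eta^*$.
\end{enumerate}
\end{thm}
\begin{pf}
In case 1, $\dot P_3=mg(e_3\cdot Re_3-1)\le0$, so no state with $P_3>0$ is reachable.

In cases 2 and 3, drop the rotor index. Consider a trajectory from $q^*$ of duration $T\le\varepsilon\le1$ that stays within distance $\varepsilon$ of $q^*$. Suppose that it ends at a vertical translate of $q^*$. We show that $x_3(T)\ge0$ if $\varepsilon$ is small. Hovers directly below $q^*$ are then unreachable, which rules out STLC.

\emph{Step 1: Choice of multiplier.} Write $a\zeta=I^{-1}A\zeta$, which is parallel to $e_2$. The vectors $e_2$ and $b$ are independent, since $\kappa\ne0$. Choose $\lambda^0$ in their span with $(\lambda^0\cdot b,\lambda^0_2)=(1,0)$ in case 2, and $(0,\pm1)$ in case 3. In case 3, take the sign that makes $\lambda_2^0c_1''$ positive definite. In both cases $\lambda^0_2c_1'=0$ and $\lambda^0\cdot(e_2\times b)=0$. Moreover, for some $C_0>0$,
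\begin{equation}\label{eq:coer}
\tfrac{mg}2\big((\lambda^0\cdot b)|a\zeta|^2+\lambda_2^0c_1''(\zeta,\zeta)\big)\ge C_0|\zeta|^2 .
\end{equation}
For a number $\sigma$ with $|\sigma|\le1$ and $\sigma\kappa>0$, put
\[
\lambda=\lambda^0+\sigma te_3,\qquad p=-(\lambda\cdot b+j\sigma)e_3 .
\]
The constant part of $\Lambda$ at the hover is $\Lambda_0=\sigma h^*$. Its linear part is $\Lambda_1=\sigma e_3\cdot(I\dot\theta+A\dot\zeta)$, which integrates to zero. Since $\dot p=-\sigma\kappa e_3$, identity \eqref{eq:id} becomes
\begin{equation}\label{eq:drift}
m\sigma\kappa\,x_3(T)=\int_0^T(\Lambda-\Lambda_0-\Lambda_1)\,dt .
\end{equation}

\emph{Step 2: Estimates.} Let $\|\cdot\|$ be the $L^2(0,T)$ norm, and put $Z^2=\|w\|^2+\|\zeta\|^2$. The constants below do not depend on $\sigma$, $\varepsilon$, $T$ or the input. Put $\rho=\theta+a\zeta$. Since $\dot\zeta$ is bounded, \eqref{eq:mu} and \eqref{eq:eom} give
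\[
|\dot\rho|+|\dot{\tilde L}|\le C(|\rho|+|\tilde L|+|\zeta|+|w|).
\]
By Gronwall's inequality, $|\rho|+|\tilde L|\le C\sqrt T\,Z$. Hence $\|\rho\|\le C\varepsilon Z$ and $\|\dot\rho\|\le CZ$.

The function $\Lambda$ is affine in $(\dot\theta,\dot\zeta)$, and these rates are $O(\varepsilon)$. So the integrand in \eqref{eq:drift} is $\Lambda_2+O(\varepsilon|z|^2)$, and the error integrates to $O(\varepsilon Z^2)$.

Substitute $\theta=-a\zeta+\rho$ in \eqref{eq:L2}, and consider its first three lines. The terms containing $\rho$ or $\sigma t$ integrate to $O(\varepsilon Z^2)$. The products of $w$ and $\zeta$ vanish, because $p\parallel e_3$, $\lambda^0\cdot(e_2\times b)=0$ and $\lambda_2^0c_1'=0$. What remains is the left side of \eqref{eq:coer}, plus $O(|\sigma||\zeta|^2)$.

The last line of \eqref{eq:L2} is $\sigma\beta w^2+\sigma B_3$. By planarity, $B_3$ contains no product of $\zeta$ and $\dot\zeta$. Its products of $\rho$ and $\dot\zeta$ can be integrated by parts, since $\zeta(0)=\zeta(T)=0$. Every term is then a product of $\zeta$ or $\rho$ with one of $\zeta,\rho,\dot\rho,w$. Thus
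\[
\int_0^TB_3\,dt=O(Z\|\zeta\|+\varepsilon Z^2).
\]
Altogether,
\begin{align*}
m\sigma\kappa\,x_3(T)\ge{}&\sigma\beta\|w\|^2+C_0\|\zeta\|^2\\
&-C|\sigma|(\|w\|+\|\zeta\|)\|\zeta\|-C\varepsilon Z^2 .
\end{align*}
Here $\sigma\beta>0$, because $\beta$ and $\kappa$ have the same sign. By Young's inequality, the right side is at least
\[
\tfrac12\sigma\beta\|w\|^2+(C_0-C'|\sigma|)\|\zeta\|^2-C\varepsilon Z^2 .
\]
Fix $|\sigma|$ small, and then $\varepsilon$ small. This expression is then nonnegative, so $x_3(T)\ge0$. $\blacksquare$
\end{pf}

\begin{cor}\label{cor:count}
(a) At every hover of a planar AM, the smallest active set that contains the shoulder and gives STLC has exactly three elements.

(b) Consider a hover of a planar AM with two uniform links and both joints active. The least number of active rotors that gives STLC is one or two. It is one if $\Delta\ne0$, and then any rotor will do. It is two if the arm is stretched horizontally, that is, if $\eta^*=(0,0)$ or $(\pi,0)$.
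\end{cor}
\begin{pf}
Part (a) follows from Corollary \ref{cor:all}(a), from \eqref{eq:shoulder}, and from cases 1 and 2 of Theorem \ref{thm:neg}. In part (b), the bounds follow from Corollary \ref{cor:all}(a) and case 1, and the value one from Theorem \ref{thm:one}. At the two stretched postures, $M_1\cos\phi_1+M_2\cos\phi_2$ has a nondegenerate extremum, so case 3 applies. $\blacksquare$
\end{pf}

The EOM are invariant under translations and under rotations about the vertical. Local maneuvers can therefore be chained. Under the hypotheses of Theorem \ref{thm:two} or \ref{thm:one}, the vehicle can be brought to a hover at any position and heading, with the same posture and rotor speeds, using arbitrarily small inputs and enough time.

\section{Conclusion}\label{sec:conc}
A planar aerial manipulator is STLC at every hover with its shoulder and two suitable rotors, and no smaller actuator set containing the shoulder achieves this. If the arm satisfies the rank condition of Theorem \ref{thm:one}, any one rotor is enough. Spatial arms also need at most three inputs whenever \eqref{eq:cond} holds.

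The results have limits. The inactive rotors keep spinning at their hover speeds, so a rotor that has stopped is not covered. The proofs use $J>0$, and we make no claim for models that neglect rotor inertia. For two links, we have not decided between one and two rotors on the set $\Delta=0$, apart from the stretched horizontal postures. Finally, the proofs do not estimate the size of the reachable neighborhood, which may be small.

\end{document}
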